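# Hindsight Reward Imputation: Minimax Regret in Polynomial Time for Contextual Batched Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual batched bandit (CBB), an agent chooses among $M$ actions for $N$ episodes of $B$ steps, and learns the rewards of its executed actions only when an episode ends. We study linear rewards in dimension $d$ when the contexts may react to past outcomes. The optimal regret for the fully online case was found only recently, and it was left open whether a polynomial-time algorithm can attain it. We give such an algorithm, Policy Updating with Hindsight Imputation (PUHI). It imputes the rewards of past actions, executed or not, from the rewards that arrive *after* them, and uses these values to correct a ridge estimate. With $T=NB$, its regret is

$$\widetilde O\Big(\min\{M,d\}^{1/4}\sqrt{T\min\{d,\sqrt T\}}+B\sqrt{\min\{d,N\}}\Big).$$

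Capped at $T$, this is minimax optimal up to logarithmic factors for all $M\ge2$ and all $d,B,N$. The expected amortized cost is $O(Md^2\log T)$ operations per step, within a logarithmic factor of LinUCB. For the model with one parameter vector per action, we show that adaptive contexts raise the optimal regret to $\widetilde\Theta(M^{3/4}\sqrt{dT})$ when $M\le d^2$ and the horizon is long. Two extensions cover policies that stay fixed within an episode and kernel rewards.

## 1 Introduction

Linear contextual bandits are a standard model for recommendation (Li et al., 2010). A deployed system usually processes its feedback in batches, which leads to the *contextual batched bandit* (CBB) setting (Han et al., 2020; Zhang et al., 2023). It also influences its own inputs, since what users clicked yesterday affects which users and items appear today. Contexts that depend on past outcomes are called *adaptive*.

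Zhang et al. (2023) proposed to impute the rewards of non-executed actions in CBB, with the aim of extracting more from the feedback at little computational cost. Their regret analysis assumes conditionally independent rewards. A master algorithm can enforce this assumption when the contexts are fixed in advance (Auer, 2002; Chu et al., 2011). That construction does not work for adaptive contexts.

For adaptive contexts, $M$ actions and one $d$-dimensional parameter, the best polynomial-time guarantees we know of are $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\widetilde O(\sqrt{MdT})$ (Foster and Rakhlin, 2020). Jin (2026) showed that the optimal rate, up to logarithmic factors, is $M^{1/4}\sqrt{dT}$ for $M\le d$ and $d^{3/4}\sqrt T$ for polynomially large $M\ge d$. That paper asks whether these rates are attainable in polynomial time.

We show that they are, by a new use of reward imputation. A context can be aligned with past noise but not with future noise. We therefore impute the reward of each action from later observations. Our contributions are as follows.

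(1) We formulate *hindsight reward imputation*, which is accurate under adaptive contexts with no independence assumption. A small sketch of the imputed rewards is enough to correct a ridge estimate.

(2) We prove that the resulting algorithm is minimax optimal up to logarithmic factors for every number of actions, dimension, horizon and batch size. It runs in the time of LinUCB up to one logarithm.

(3) We prove a lower bound for the action-specific model of Zhang et al. (2023). Adaptive contexts cost an extra factor $\min\{M^{1/4},\sqrt d\}$ there, and our algorithm matches this for $M\le d^2$.

(4) We extend the approach to policies that are fixed within each episode and to kernel rewards.

**Related Work.** Han et al. (2020) proved a regret bound $\widetilde O(\sqrt{dT}+dB)$ for batched bandits with arbitrary fixed contexts. The batch term of our lower bound is theirs. The fully online rate for adaptive contexts with a shared parameter is due to Jin (2026). Lattimore (2023) showed that adaptive covariates can inflate the error of least squares in a single direction by a factor $\sqrt d$.

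Several ingredients of our algorithm come from earlier work. The imputation weights follow the decorrelation recursion that Deshpande et al. (2018) introduced for inference from adaptive data. Our corrections are perceptron-like dual ascent steps in the manner of Hildreth (1957), and our baseline predictor is an online Newton step (Hazan et al., 2007). The dyadic decomposition is the classical Rademacher–Menshov device. The action distribution is a form of inverse gap weighting (Abe and Long, 1999; Foster et al., 2020; Zhu et al., 2022), computed by coordinate updates as in Agarwal et al. (2014). What is new is the estimator built from these parts and its error decomposition, Theorem 4.

## 2 Problem Formulation and Analysis

Write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. The notation $\widetilde O$ hides factors polylogarithmic in $M,d,T$. Throughout, $M\ge2$, $T=NB\ge2$, and

$$m=\min\{M,d\},\qquad D=\min\{d,\sqrt T\}.$$

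> **Protocol 1: CBB with adaptive contexts**
>
> For each episode $n=1,\dots,N$:
> 1. For $t=(n-1)B+1,\dots,nB$, the environment presents vectors $x_{t,1},\dots,x_{t,M}$. The agent draws $A_t$ from a distribution $p_t$ on $[M]$. With $x_t=x_{t,A_t}$, the reward is $R_t=\langle\theta^*,x_t\rangle+\xi_t$.
> 2. The agent receives the $B$ rewards of the episode.

The environment may choose the contexts using $\theta^*$, private randomness, and all earlier actions and rewards. The agent may use all contexts seen so far and the rewards of completed episodes.

Let $\mathcal F_t$ contain everything generated before $A_t$ is drawn. Given $\mathcal F_t$ and $A_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian. We assume $\|x_{t,a}\|\le1$, $|\langle\theta^*,x_{t,a}\rangle|\le1$, and $\|\theta^*\|\le S$ for a known $S\ge1$. The regret is

$$\mathrm{Reg}(N,B)=\mathbb E\sum_{t=1}^T\max_{a\in[M]}\langle\theta^*,x_{t,a}-x_t\rangle .$$

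We consider two models.

- In the *shared model*, $\theta^*\in\mathbb R^d$ and $S=1$.
- In the *action-specific model*, each step has one context $s_t\in\mathbb R^d$, and action $a$ has mean reward $\langle\theta_a^*,s_t\rangle$ with $\|\theta^*_a\|\le1$. This is Protocol 1 in $\mathbb R^{Md}$, with $x_{t,a}=e_a\otimes s_t$ and $S=\sqrt M$.

We first establish what no agent can improve on, whatever its running time. The proof is in Appendix A.

**Theorem 1 (Price of Adaptive Contexts).** *There are absolute constants $c_0,C_0>0$ such that, for every agent, the following hold for some environment with standard Gaussian noise.*

*(a) In the shared model,*
$$\mathrm{Reg}(N,B)\ge c_0\min\Big\{T,\ m^{1/4}\sqrt{DT}+B\sqrt{\min\{d,N\}}\Big\}.$$

*(b) In the action-specific model, if $M\ge C_0$, $d\ge C_0\log M$ and $T\ge Md^2$, then*
$$\mathrm{Reg}(N,B)\ge c_0\min\{M^{1/4},\sqrt d\}\sqrt{MdT}.$$

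Part (a) combines the rates of Jin (2026) and Han et al. (2020). We include it because our proof of (b) gives it for all horizons. Part (b) shows that no algorithm can extend the $\widetilde O(\sqrt{MdT})$ rate of Zhang et al. (2023) to adaptive contexts.

To see what an optimal estimator must do, let $V$ be the regularized design matrix. Online ridge regression has two guarantees. Its error at $x$ is $\widetilde O(\sqrt d\,\|x\|_{V^{-1}})$, which gives regret $d\sqrt T$. Its cumulative squared error is $\widetilde O(d)$, which gives regret $\sqrt{mdT}$.

We construct an estimator whose error is the *sum* of two smaller parts. One has size $\widetilde O(\sqrt\eta\,\|x\|_{V^{-1}})$ on every offered action. The other has cumulative square $\widetilde O(d/\eta)$. They cost regret $\sqrt{\eta dT}$ and $\sqrt{mdT/\eta}$ respectively, and $\eta\approx\sqrt m$ gives the optimal rate.

## 3 Hindsight Reward Imputation for Policy Updating

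For nonnegative weights $p$ on $[M]$, let $\Sigma_t(p)=\sum_ap(a)x_{t,a}x_{t,a}^\top$. Define

$$\Sigma_t=\Sigma_t(p_t),\qquad V_t=\lambda I+\sum_{s<t}\Sigma_s,\qquad \bar V_k=V_{kB+1}.$$

Thus $\bar V_k$ is the design matrix after episode $k$.

Let $\Gamma>0$ and an integer $r\ge1$ be known numbers such that, on every run,

$$\log\det(V_{T+1}/\lambda)\le\Gamma,\qquad \log_2\det\big(I+T\Sigma_t(p)\big)\le r \tag{1}$$

for every $t$ and every $p$ of total mass at most one. The parameters of the algorithm are

$$\begin{gathered}
L=\lfloor\log_2N\rfloor+1,\quad \iota=\log(2MT^3),\quad \eta=\sqrt{r/\iota},\quad G=4\eta\iota,\quad \lambda\ge\max\{2,\eta\iota\},\\
\Lambda=\lambda S^2+\Gamma,\quad W=\min\Big\{\frac T\lambda,\Big(1+\frac B\lambda\Big)\Gamma\Big\},\quad
\gamma=\frac1L\sqrt{\frac{\eta rT}{\Lambda}},\quad \kappa=\sqrt{\frac{B\Lambda}{W}}.
\end{gathered}\tag{2}$$

We call $\eta$ the *imputation rate*. Note that $\eta\iota=\sqrt{r\iota}\ge1$ and $\eta\le\lambda$. In the shared model we take

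$$r=\lceil m\log_2(1+T)\rceil,\qquad \lambda=\max\{2,D,\eta\iota\},\qquad \Gamma=\min\{d\log(1+T),T/\lambda\}.$$

In the action-specific model we take $r=\lceil M\log_2(1+T)\rceil$, $\lambda=\max\{2,d,\eta\iota\}$ and $\Gamma=Md\log(1+T)$.

**Formulation of Hindsight Imputation.** Fix a step $s$ and an action $a$, executed or not. Each step from $s$ onward measures $\theta^*$ along part of $x_{s,a}$, and we subtract that part. Let

$$P_j=I-\eta\Sigma_jV_j^{-1},\qquad Q_{s,t}=P_{t-1}\cdots P_s,\qquad Q_{s,s}=I.$$

Then $Q_{s,t}x_{s,a}$ is the part not yet measured before step $t$. The *record* of $(s,a)$ at time $t>s$ is the triple $(z,\widehat R,\rho)$ given by

$$z=(I-Q_{s,t})x_{s,a},\qquad
\widehat R=\eta\sum_{j=s}^{t-1}\big\langle V_j^{-1}Q_{s,j}x_{s,a},\,x_j\big\rangle R_j,\qquad
\rho=\rho_{s,a}:=2\sqrt G\,\|x_{s,a}\|_{V_s^{-1}}. \tag{3}$$

Here $\widehat R$ is the *imputed reward* of the measured part $z$, and $\rho$ is its accuracy. We say that $\theta$ *fits* the record if $|\langle\theta,z\rangle-\widehat R|\le2\rho$.

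Records are created on a dyadic schedule. Let $\ell(k)$ be the largest power of two dividing $k$, and put $k^+=k+\ell(k)$. After episode $k$ we form the set $\mathcal R_k$ of records at time $kB+1$, for all actions and all steps of the last $\ell(k)$ episodes. There are at most $TML$ records in total.

**Efficient Correction using a Sketch.** We maintain a baseline predictor, with $\nu_1=0$ and

$$\nu_{t+1}=\nu_t+V_{t+1}^{-1}x_t\big(R_t-\langle\nu_t,x_t\rangle\big). \tag{4}$$

After episode $k$, the estimate $\theta_k$ minimizes

$$\Psi_k(\theta)=\lambda\|\theta\|^2+\underbrace{\sum_{t\le kB}\|\theta-\nu_t\|_{\Sigma_t}^2}_{\text{baseline imputation term}}+\underbrace{\sum_jh_j(\theta)}_{\text{hindsight corrections}}. \tag{5}$$

The middle term regresses on the rewards $\langle\nu_t,x_{t,a}\rangle$ imputed by the baseline. It is a weighted form of the imputation term of Zhang et al. (2023).

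The corrections are affine functions, added one at a time and never removed. If the current minimizer $\widehat\theta$ does not fit a record, we set $\varsigma=\operatorname{sign}(\langle\widehat\theta,z\rangle-\widehat R)$ and add

$$h(\theta)=\frac{2G}{\rho}\Big(\varsigma\big(\langle\theta,z\rangle-\widehat R\big)-\rho\Big). \tag{6}$$

A record with $\rho=0$ has $z=0$ and $\widehat R=0$, so it never causes a correction. The records that have caused corrections form the *sketch* $\mathcal K$. Since $\Psi_k(\theta)=\|\theta\|^2_{\bar V_k}-2\langle v,\theta\rangle+\text{const}$ for a vector $v$, every update has a closed form.

**Updated Policy using Imputed Rewards.** At step $t$ of episode $n$, define the bonus, index and gap of action $a$ by

$$\beta_t(a)=4L\rho_{t,a}+\kappa\|x_{t,a}\|^2_{\bar V_{n-1}^{-1}},\qquad
U_t(a)=\langle\theta_{n-1},x_{t,a}\rangle+\beta_t(a),\qquad
\Delta_t(a)=\max_bU_t(b)-U_t(a). \tag{7}$$

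Start from $p=0$. While some action satisfies

$$\|x_{t,a}\|^2_{(\Sigma_t(p)+I/T)^{-1}}>r+\gamma\Delta_t(a), \tag{8}$$

increase $p(a)$ by $1/(r+\gamma\Delta_t(a))$. Then give the remaining probability to an action with zero gap. The result is $p_t$. Lemma 3 shows that the loop makes fewer than $r$ updates and that $p_t$ is a distribution.

> **Algorithm 2: Policy Updating with Hindsight Imputation (PUHI)**
>
> Initialize $\theta_0=\nu_1=v=0$ and $\mathcal K=\emptyset$. For $n=1,\dots,N$:
> 1. At each step $t$ of the episode, compute $p_t$ from (7)–(8) and draw $A_t\sim p_t$.
> 2. Receive the rewards. For each step $t$ in order, set $v\leftarrow v+\Sigma_t\nu_t$ and apply (4).
> 3. Form $\mathcal R_n$, and let $\mathcal C_n=\mathcal R_n\cup\bigcup_{k:\,k^+=n}\mathcal R_k$.
> 4. While $\bar V_n^{-1}v$ fails to fit some record in $\mathcal C_n\cup\mathcal K$, and fewer than $T$ corrections have been made in the whole run, set $v\leftarrow v-\varsigma(G/\rho)z$ and add that record to $\mathcal K$.
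> 5. Set $\theta_n=\bar V_n^{-1}v$.

**Table 1.** Total cost in the shared model, in real arithmetic operations. Here $J$ is the number of corrections.

| Item | Equation | Time |
|---|---|---|
| Design matrices, baseline and indices | (4), (7) | $O(TMd^2)$ |
| Action distributions | (8) | $O(TMd^2\log T)$ |
| Records | (3) | $O(TMd^2L)$ |
| Checks and corrections | (6) | $O(TMd(L+J)+Jd^2)$ |
| Overall, in expectation | | $O(TMd^2\log T)$ |

## 4 Theoretical Analysis

We bound the error of the imputed rewards, the size of the sketch, the error of the estimates and finally the regret. All results use (1) and (2). The proofs are in Appendix B.

**Theorem 2 (Accuracy of Imputed Rewards).** *With probability at least $1-1/T$, every record satisfies $|\langle\theta^*,z\rangle-\widehat R|\le\rho$.*

Define

$$\Phi=\lambda\|\theta^*\|^2+\sum_{t=1}^T\|\theta^*-\nu_t\|^2_{\Sigma_t}.$$

Let $\mathcal E$ be the event that the conclusion of Theorem 2 holds and $\Phi<GT$. For the analysis, put $\theta_k=\theta^*$ for $k>N$.

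**Theorem 3 (Sketch Size and Stability).** *We have*
$$\mathbb E\Phi\le3\Lambda,\qquad \mathbb EJ\le1+3\Lambda/G,\qquad \Pr(\mathcal E^c)\le(1+3\Lambda/G)/T.$$
*On $\mathcal E$, each $\theta_n$ fits every record of $\mathcal C_n$, and there are numbers $0=\psi_0\le\psi_1\le\dots\le\Phi$ such that*

$$\|\theta_{k'}-\theta_k\|^2_{\bar V_k}\le7(\psi_{k'}-\psi_k)\qquad\text{for all }0\le k\le N\text{ and }k'>k. \tag{9}$$

Inequality (9) controls the movement of the estimate on every time scale at once. This leads to our main structural result.

**Theorem 4 (Error Decomposition).** *Let $Z_t=\Sigma_t+I/T$. On $\mathcal E$ there are vectors $f_1,\dots,f_T$ such that, for every episode $n$, every step $t$ in it and every action $a$,*

$$\big|\langle\theta^*-\theta_n-f_t,\ x_{t,a}\rangle\big|\le4L\rho_{t,a},
\qquad\text{and}\qquad
\sum_{t=1}^T\|f_t\|^2_{Z_t}\le\frac{14L^2\Phi}{\eta}.$$

**Remark 1 (Role of the Imputation Rate).** A larger $\eta$ makes the imputed rewards noisier by a factor $\sqrt\eta$. It also removes the unmeasured part of each context faster, which divides the cumulative squared error by $\eta$. The policy handles the first part of the error by optimism and the second by randomization. The vectors $f_t$ depend on the future and appear only in the analysis.

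**Theorem 5 (Regret Bound of PUHI).** *For every adaptive environment,*

$$\mathrm{Reg}(N,B)\le72\,L\,(r\iota)^{1/4}\sqrt{\Lambda T}+13\sqrt{B\Lambda W}.$$

**Corollary 1 (Minimax Regret in Polynomial Time).**

*(a) In the shared model, the minimax regret is*
$$\widetilde\Theta\Big(\min\Big\{T,\ m^{1/4}\sqrt{DT}+B\sqrt{\min\{d,N\}}\Big\}\Big).$$
*PUHI attains it with $O(TMd^2\log T)$ expected operations, and with polynomially many operations on every run.*

*(b) In the action-specific model, suppose that $M\le d^2$, $T\ge Md^2$ and $B\le\sqrt{T/M}$. Then PUHI has regret $\widetilde O(M^{3/4}\sqrt{dT})$, matching Theorem 1(b).*

**Remark 2 (Relationship with Existing Bounds).** For $B=1$, Corollary 1(a) answers the polynomial-time question of Jin (2026). It improves the earlier efficient rate $\sqrt{mdT}$ by the factor $m^{1/4}$, up to logarithms. It also gives the dimension-free bound $\widetilde O(M^{1/4}T^{3/4})$. This matches the lower bound of Abe and Long (1999), whose upper bound scales as $M^{1/2}T^{3/4}$.

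## 5 Extensions of Our Approach

We consider two further questions. The proofs are in Appendix B.6.

**RQ1 (Fixed Policies):** *Can the policy stay unchanged throughout an episode?*

**RQ2 (Nonlinear Rewards):** *Does the improvement persist in a reproducing kernel Hilbert space?*

**Fixed-Policy Approach.** Within an episode, PUHI changes only through the matrix $V_t$ in the first term of the bonus. Replace it there by $\bar V_{n-1}$, and leave the records unchanged. The policy is then a fixed map from contexts to action distributions, as in the protocol of Zhang et al. (2023).

**Corollary 2.** *This variant satisfies Theorem 5 with the additional term $64L(r\iota)^{1/4}B\Gamma/\sqrt\lambda$. It attains the rate of Corollary 1(a) when $B\le\sqrt T$, and the rate of Corollary 1(b) under the conditions stated there.*

**Application to Kernel Rewards.** Let the vectors $x_{t,a}$ be features of a kernel bounded by one, and let $\|\theta^*\|\le1$ in its Hilbert space. Let $\mathcal I_T\ge1$ be a known upper bound on the information gain $\log\det(I+\sum_{i\le T}\phi_i\phi_i^\top)$ over all choices of $T$ features.

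**Corollary 3.** *With polynomially many operations and kernel evaluations, PUHI achieves*

$$\mathrm{Reg}(N,B)=\widetilde O\Big(\min\{M,\mathcal I_T\}^{1/4}\sqrt{\mathcal I_TT}+B\sqrt{\mathcal I_T}\Big).$$

For $B=1$ and polynomially many actions, this is $\widetilde O(\mathcal I_T^{3/4}\sqrt T)$. The standard confidence-bound analysis gives $\widetilde O(\mathcal I_T\sqrt T)$ (Chowdhury and Gopalan, 2017).

## 6 Conclusion

Imputing rewards from later observations gives nearly minimax regret for linear CBB with adaptive contexts, at nearly the running time of LinUCB. The guarantees are in expectation, the logarithmic factors are not optimized, and the algorithm stores past contexts. We report no experiments, so its empirical performance remains to be studied.

## Appendix A: Proof of Theorem 1

We bound the regret averaged over a prior on $\theta$, so we may fix the agent's random seed. Unused steps have zero contexts. In the shared model, unused actions duplicate the first action.

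### A.1 Two actions

This is the standard construction (Chu et al., 2011; Han et al., 2020). Let $k\le d$ and $\Delta\le k^{-1/2}$. Draw the first $k$ coordinates of $\theta$ independently and uniformly from $\{\pm\Delta\}$, and set the others to zero. During the $i$th run of $H$ steps, offer $e_i$ and $-e_i$. A wrong action costs $2\Delta$.

First take $k=\min\{d,N\}$, $H=B$ and $\Delta=k^{-1/2}$. Each action is wrong with probability $1/2$, so the regret is $B\sqrt k$.

Next take $k=\lfloor D\rfloor$, $H=\lfloor T/k\rfloor$ and $\Delta=\frac12\sqrt{k/T}$. The two signs of a coordinate give observation laws with KL divergence at most $2H\Delta^2\le1/2$. By Pinsker's inequality, each action is wrong with probability at least $1/4$. The regret is therefore $\Omega(\sqrt{DT})$.

Put $M'=\min\{M,d,T\}$. Then $\min\{T,m^{1/4}\sqrt{DT}\}\le M'^{1/4}\sqrt{DT}$. The two bounds above prove (a) when $M'<C_0$. Otherwise we replace $M$ by $M'$, and it remains to prove $\Omega(M^{1/4}\sqrt{DT})$ for $C_0\le M\le\min\{d,T\}$.

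### A.2 Many actions

We let the agent see each reward immediately. The parameter has $q$ blocks of dimension $d$, and $E_a:\mathbb R^d\to\mathbb R^{qd}$ embeds the block used by action $a$. With $c=10^{-5}$, choose:

| Model | $q$ | $E_a$ | $w^2$ | $\epsilon$ |
|---|---|---|---|---|
| Shared | $1$ | $I$ | $cD^2/(dT)$ | $\sqrt M/(2D)$ |
| Action-specific | $M$ | $e_a\otimes I$ | $cMd/T$ | $\min\{\sqrt M,d\}/(2d)$ |

Use $F=\lfloor q/(2\epsilon)\rfloor$ phases of $H=\lfloor T/F\rfloor$ steps, and put $\Delta=w\sqrt{\epsilon d}$. In both models, $\epsilon\le1/2$, $1\le F\le T$ and $H\le4\epsilon T/q$. Hence

$$FH\ge T/2,\qquad w^2T\le qd,\qquad w^2d\le c,\qquad \Delta^2H\le cM. \tag{10}$$

For large $C_0$, the ratio $\epsilon d/\log M$ exceeds any prescribed constant. Both remaining claims of the theorem are equivalent to a lower bound $\Omega(\Delta T)$.

**The environment.** Draw $\theta\sim N(0,w^2I)$. Before a phase, let $\mathcal G$ consist of the earlier actions and rewards, together with the earlier values of the variables $K$ and $g_a$ defined next. We show inductively that, given $\mathcal G$, the law of $\theta$ is $N(\mu,C)$, where $C$ is block diagonal and $0\prec C\preceq w^2I$.

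Draw a uniform action $K\in[M]$ and an independent $\zeta\sim N(0,I_d)$. Set

$$g_K=\sqrt\epsilon\,E_K^\top C^{-1/2}(\theta-\mu)+\sqrt{1-\epsilon}\,\zeta .$$

In the shared model, draw the other $g_a$ independently from $N(0,I_d)$. In the action-specific model, set every $g_a$ equal to $g_K$. Throughout the phase, offer $x^{(a)}=E_ag_a/\|g_a\|$. For each fixed $\theta$, this defines an adaptive environment.

Given $(\mathcal G,K)$, the vector $g_K$ is standard Gaussian. So $\mathcal G$, $K$ and $g=(g_a)_{a\le M}$ are mutually independent. Given all three,

$$\theta\sim N\Big(\mu+\sqrt\epsilon\,C^{1/2}E_Kg_K,\ \ C^{1/2}(I-\epsilon E_KE_K^\top)C^{1/2}\Big). \tag{11}$$

Each subsequent reward keeps the posterior Gaussian and adds $x_tx_t^\top$ to its inverse covariance. This completes the induction.

**Action $K$ has a large mean reward.** A phase multiplies one uniformly chosen block of $C^{-1}$ by $(1-\epsilon)^{-1}\le1+2\epsilon$, and then adds $H$ to the trace. At the start of every phase, therefore,

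$$\mathbb E\operatorname{tr}C^{-1}\le(1+2\epsilon/q)^F\,(qd/w^2+T)\le2e\,qd/w^2 .$$

Jensen's inequality for $x\mapsto x^{-1/2}$ gives $\mathbb E\operatorname{tr}C^{1/2}\ge qd\,w/\sqrt{2e}$. The norm and direction of $g_K$ are independent, and $\mathbb E\|g_K\|\ge\sqrt{2d/\pi}$. By (11),

$$\mathbb E\langle\theta,x^{(K)}\rangle=\sqrt\epsilon\;\mathbb E\|g_K\|\;\frac{\mathbb E\operatorname{tr}C^{1/2}}{qd}\ge\frac\Delta3. \tag{12}$$

**The agent's mean reward is small.** Let $y\sim N(0,I_{qd})$ be independent of $(\mathcal G,K,g)$. By (11), we may represent $\theta=\theta^0+b_K$ as follows.

- In the shared model, $\theta^0=\mu+\sqrt{1-\epsilon}\,C^{1/2}y$ and $b_a=\sqrt\epsilon\,C^{1/2}g_a$.
- In the action-specific model, $\theta^0=\mu+C^{1/2}y$ and $b_a=C^{1/2}E_a\big(\sqrt\epsilon\,g_a-(1-\sqrt{1-\epsilon})E_a^\top y\big)$.

The vector $\theta^0$ is independent of $g$. It has the prior law in the action-specific model. In the shared model it has that law after conditionally centered Gaussian noise is added. Jensen's inequality and the Gaussian maximal inequality give

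$$\mathbb E\max_a\langle\theta^0,x^{(a)}\rangle\le w\sqrt{2\log M}. \tag{13}$$

Let $\Xi^2=\max_{a'}\sum_a\langle b_a,x^{(a')}\rangle^2$. We claim that $\mathbb E\Xi^2\le5\Delta^2$.

In the shared model, $\Xi^2\le\epsilon w^2\|[g_1\cdots g_M]\|^2_{\rm op}$. The operator norm of a $d\times M$ standard Gaussian matrix has mean at most $\sqrt d+\sqrt M$ (Vershynin, 2018, Theorem 7.3.1). Its variance is at most one by the Gaussian Poincaré inequality. Since $M\le d$, its second moment is at most $5d$.

In the action-specific model only the term $a=a'$ is nonzero, so

$$\Xi\le\sqrt\epsilon\,w\|g_1\|+\epsilon\max_a|\langle C^{1/2}y,x^{(a)}\rangle|.$$

Hence $\mathbb E\Xi^2\le2\Delta^2+8\epsilon^2w^2\log(2M)\le5\Delta^2$. This proves the claim.

Now condition on $(\mathcal G,g,y)$, which leaves $K$ uniform. Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of the phase under the parameters $\theta^0+b_a$ and $\theta^0$. By the chain rule,

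$$\frac1M\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac1{2M}\,\mathbb E_0\sum_{t}\sum_a\langle b_a,x_t\rangle^2\le\frac{H\Xi^2}{2M}.$$

Since $|\langle b_a,x_t\rangle|\le\Xi$, Pinsker's inequality and Cauchy–Schwarz give, at every step of the phase,

$$\frac1M\sum_a\mathbb E_a\langle b_a,x_t\rangle\le\frac{\Xi}{\sqrt M}+\Xi^2\sqrt{\frac HM}.$$

Together with (10) and (13), this yields, for large $C_0$,

$$\mathbb E\langle\theta,x_t\rangle\le\Delta\Big(\sqrt{\frac{2\log M}{\epsilon d}}+\sqrt{\frac5M}+5\sqrt c\Big)\le\frac\Delta8. \tag{14}$$

**The norm constraint.** Let $Y$ be the largest norm of a block of $\theta$. The regret of one step is at most $2Y$. We use Cauchy–Schwarz, the tail bound $\Pr(\chi_d^2>d/c)\le2^{d/2}e^{-d/(4c)}$, and $q\le e^d$ to get

$$\mathbb E\big[Y\mathbf 1\{Y>1\}\big]\le qw\sqrt d\,2^{d/4}e^{-d/(8c)}\le w/100\le\Delta/100.$$

By (12) and (14), the parameters with $Y\le1$ contribute at least

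$$FH\,\Delta\Big(\frac13-\frac18-\frac1{50}\Big)\ge\frac{\Delta T}{12}$$

to the average regret. Some admissible parameter therefore has at least this regret. ∎

## Appendix B: Proofs for Sections 4 and 5

Concavity of $\log\det$ gives $\operatorname{tr}(V_{t+1}^{-1}\Sigma_t)\le\log\det(V_t^{-1}V_{t+1})$. Also $V_{t+1}\preceq2V_t$, and $V_{t+1}\preceq(1+B/\lambda)\bar V_{n(t)-1}$, where $n(t)$ is the episode of step $t$. Consequently,

$$\sum_t\operatorname{tr}(V_{t+1}^{-1}\Sigma_t)\le\Gamma,\qquad
\sum_t\operatorname{tr}(V_t^{-1}\Sigma_t)\le2\Gamma,\qquad
\sum_t\operatorname{tr}(\bar V_{n(t)-1}^{-1}\Sigma_t)\le W. \tag{15}$$

**Lemma 1.** *(a) For any vector $x$ and $s\le t$, with $u_j=\eta V_j^{-1}Q_{s,j}x$,*
$$\|Q_{s,t}x\|^2_{V_t^{-1}}+\frac1\eta\sum_{j=s}^{t-1}\|u_j\|^2_{\Sigma_j}\le\|x\|^2_{V_s^{-1}}.$$

*(b) For every $t$,*
$$\sum_{s<t}Q_{s,t}\Sigma_sQ_{s,t}^\top\preceq V_t/\eta.$$

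*Proof.* We have $\eta\Sigma_j\preceq\lambda I\preceq V_j$, and so $\Sigma_jV_j^{-1}\Sigma_j\preceq\Sigma_j/\eta$. With $y=Q_{s,j}x$,

$$\|P_jy\|^2_{V_j^{-1}}=\|y\|^2_{V_j^{-1}}-\frac2\eta\|u_j\|^2_{\Sigma_j}+\|\Sigma_ju_j\|^2_{V_j^{-1}}\le\|y\|^2_{V_j^{-1}}-\frac1\eta\|u_j\|^2_{\Sigma_j}.$$

Since $V_{j+1}\succeq V_j$, summing over $j$ proves (a).

For (b), call the sum $X_t$. Then $X_1=0$ and $X_{t+1}=P_t(X_t+\Sigma_t)P_t^\top$. Let $H=\eta V_t^{-1/2}\Sigma_tV_t^{-1/2}$, so that $0\preceq H\preceq I$ and $P_t=V_t^{1/2}(I-H)V_t^{-1/2}$. If $\eta X_t\preceq V_t$, then

$$\eta X_{t+1}\preceq V_t^{1/2}(I-H)(I+H)(I-H)V_t^{1/2}\preceq V_t\preceq V_{t+1}.\qquad∎$$

### B.1 Proof of Theorem 2

Fix the record of $(s,a)$ at time $t$, and condition on $\mathcal F_s$. Let $w=\|x_{s,a}\|_{V_s^{-1}}$, which we may assume is positive. Define $u_j$ as in Lemma 1 with $x=x_{s,a}$. Then $u_j$ is $\mathcal F_j$-measurable, and $\widehat R=\sum_jY_j$ with $Y_j=\langle u_j,x_j\rangle R_j$. Moreover,

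$$\mathbb E[Y_j\mid\mathcal F_j]=\langle\theta^*,\Sigma_ju_j\rangle=\langle\theta^*,(Q_{s,j}-Q_{s,j+1})x_{s,a}\rangle .$$

These conditional means sum to $\langle\theta^*,z\rangle$.

Take $\tau=\pm\sqrt{\iota/\eta}/w$. By Lemma 1(a),

$$|\tau\langle u_j,x_j\rangle|\le|\tau|\,\eta w/\sqrt\lambda\le1.$$

For $|b|,|\mu|\le1$ we have $e^{b\mu+b^2/2}\le1+b\mu+3b^2$. Averaging first over the noise and then over $A_j$ gives

$$\mathbb E[e^{\tau Y_j}\mid\mathcal F_j]\le\exp\big(\tau\,\mathbb E[Y_j\mid\mathcal F_j]+3\tau^2\|u_j\|^2_{\Sigma_j}\big).$$

Lemma 1(a) also gives $\tau^2\sum_j\|u_j\|^2_{\Sigma_j}\le\iota$ on every run. Apply Markov's inequality to the corresponding exponential supermartingale, for each sign of $\tau$. With probability at least $1-2e^{-\iota}$,

$$|\widehat R-\langle\theta^*,z\rangle|\le4\iota/|\tau|=\rho.$$

A union bound over at most $TML\le T^2M$ records completes the proof. ∎

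### B.2 Proof of Theorem 3

**Lemma 2.** $\mathbb E\Phi\le3\Lambda$.

*Proof.* Let $\varepsilon_t=\langle\nu_t-\theta^*,x_t\rangle$ and $\alpha_t=\|\nu_t-\theta^*\|^2_{\Sigma_t}=\mathbb E[\varepsilon_t^2\mid\mathcal F_t]$. By (4),

$$\|\nu_{t+1}-\theta^*\|^2_{V_{t+1}}=\|\nu_t-\theta^*\|^2_{V_t}+\alpha_t+2\varepsilon_t(\xi_t-\varepsilon_t)+\|x_t\|^2_{V_{t+1}^{-1}}(\xi_t-\varepsilon_t)^2.$$

The matrix $V_{t+1}$ is $\mathcal F_t$-measurable, and $\|x_t\|^2_{V_{t+1}^{-1}}\le1/2$. So the last three terms have conditional expectation at most $-\alpha_t/2+\operatorname{tr}(V_{t+1}^{-1}\Sigma_t)$. Summing and using (15) gives $\mathbb E\sum_t\alpha_t\le2\Lambda$. Finally, $\lambda\|\theta^*\|^2\le\Lambda$. ∎

**Each correction raises the minimum of (5) by at least $G$.** Before a correction, the objective has the form $\psi+\|\theta-\widehat\theta\|_V^2$, where $V$ is the current design matrix. Lemma 1(a) and the monotonicity of $V_t$ give

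$$\|z\|_{V^{-1}}\le2\|x_{s,a}\|_{V_s^{-1}}=\rho/\sqrt G.$$

Since $\widehat\theta$ does not fit the record, $h(\widehat\theta)\ge2G$. The new minimum is

$$\psi+h(\widehat\theta)-\frac{G^2}{\rho^2}\|z\|^2_{V^{-1}}\ge\psi+G.$$

The minimum starts at zero, and adding baseline terms cannot lower it.

**There are few corrections.** On the event of Theorem 2, every correction satisfies $h(\theta^*)\le0$. The objective at $\theta^*$ is then always at most $\Phi$, so $J\le\Phi/G$. Off that event, $J\le T$. The bounds on $\mathbb EJ$ and $\Pr(\mathcal E^c)$ follow from Theorem 2, Lemma 2 and Markov's inequality.

On $\mathcal E$ we have $J<T$. Hence each $\theta_n$ fits all of $\mathcal C_n$ and all of the sketch at that time.

**The estimates are stable.** Work on $\mathcal E$. Put $\psi_k=\min\Psi_k$ for $k\le N$, and $\psi_k=\Phi$ for $k>N$. These numbers are nondecreasing, and for $k\le N$,

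$$\|\theta_{k'}-\theta_k\|^2_{\bar V_k}=\Psi_k(\theta_{k'})-\psi_k .$$

If $k'>N$, then $\Psi_k(\theta_{k'})\le\Phi$ and (9) follows.

Otherwise, let $j$ be the number of corrections made after episodes $k+1,\dots,k'$. Then $Gj\le\psi_{k'}-\psi_k$. The records behind these corrections are in the sketch, so $\theta_{k'}$ fits them. By (6), each of these corrections is at least $-6G$ at $\theta_{k'}$. The added baseline terms are nonnegative, so

$$\Psi_k(\theta_{k'})\le\Psi_{k'}(\theta_{k'})+6Gj\le\psi_{k'}+6(\psi_{k'}-\psi_k).$$

This proves (9). ∎

### B.3 Proof of Theorem 4

For $k\in[N]$, let $\delta_k=\theta_{k^+}-\theta_k$. For a fixed value of $\ell(k)$, the intervals $[k,k^+]$ are disjoint. There are $L$ possible values, so (9) gives

$$\sum_{k=1}^N\|\delta_k\|^2_{\bar V_k}\le7L\Phi. \tag{16}$$

Let $\mathcal P(n)=\{n,n^+,n^{++},\dots\}\cap[N]$. Since $\ell(k^+)\ge2\ell(k)$, this set has at most $L$ elements. The same inequality gives $k^+-\ell(k^+)\le k-\ell(k)$, so every $k\in\mathcal P(n)$ satisfies $k-\ell(k)<n\le k$. Hence $\mathcal R_k$ contains a record for every step of episode $n$ and every action. By telescoping,

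$$\theta^*-\theta_n=\sum_{k\in\mathcal P(n)}\delta_k .$$

For a step $t$ in episode $n$, define

$$f_t=\sum_{k\in\mathcal P(n)}Q_{t,kB+1}^\top\delta_k .$$

Then

$$\langle\theta^*-\theta_n-f_t,x_{t,a}\rangle=\sum_{k\in\mathcal P(n)}\big\langle\delta_k,(I-Q_{t,kB+1})x_{t,a}\big\rangle .$$

The vector $(I-Q_{t,kB+1})x_{t,a}$ is the vector $z$ of a record in $\mathcal R_k$. Both $\theta_k$ and $\theta_{k^+}$ fit that record, by Theorems 2 and 3. Each summand is therefore at most $4\rho_{t,a}$ in absolute value. This proves the first claim.

For the second, apply Cauchy–Schwarz, Lemma 1(b) and (16):

$$\sum_t\|f_t\|^2_{\Sigma_t}\le L\sum_{k=1}^N\delta_k^\top\Big(\sum_{t\le kB}Q_{t,kB+1}\Sigma_tQ_{t,kB+1}^\top\Big)\delta_k
\le\frac L\eta\sum_{k=1}^N\|\delta_k\|^2_{\bar V_k}\le\frac{7L^2\Phi}\eta .$$

By duality, Lemma 1(a) also gives $\|Q_{t,kB+1}^\top\delta_k\|_{V_t}\le\|\delta_k\|_{\bar V_k}$. Thus, for every $t$,

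$$\eta\|f_t\|^2\le\|f_t\|^2_{V_t}\le7L^2\Phi.$$

It follows that $\sum_t\|f_t\|^2/T\le7L^2\Phi/\eta$. Adding the two bounds completes the proof. ∎

### B.4 Proof of Theorem 5

**Lemma 3.** *The loop (8) makes fewer than $r$ updates and returns a distribution. This distribution satisfies*
$$\sum_ap_t(a)\Delta_t(a)\le r/\gamma,\qquad \|x_{t,a}\|^2_{Z_t^{-1}}\le r+\gamma\Delta_t(a)\quad\text{for all }a.$$

*Proof.* Each update adds mass at most $1/r$. By the matrix determinant lemma, it more than doubles $\det(I+T\Sigma_t(p))$. So $r$ updates would contradict (1). Each update adds at most $1/\gamma$ to $\sum_ap(a)\Delta_t(a)$. The last inequality is the stopping condition, and adding the remaining mass preserves it. ∎

Work on $\mathcal E$, and fix a step $t$ in episode $n$. Put $\omega_n=\|\theta_n-\theta_{n-1}\|^2_{\bar V_{n-1}}/(4\kappa)$. For every $x$,

$$|\langle\theta_n-\theta_{n-1},x\rangle|\le\kappa\|x\|^2_{\bar V_{n-1}^{-1}}+\omega_n.$$

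With Theorem 4, this gives, for all $a$,

$$U_t(a)-2\beta_t(a)-\omega_n\le\langle\theta^*-f_t,x_{t,a}\rangle\le U_t(a)+\omega_n .$$

Let $a^*$ be an optimal action, and let $\mathrm{reg}_t=\sum_ap_t(a)\langle\theta^*,x_{t,a^*}-x_{t,a}\rangle$. Then $\mathrm{Reg}(N,B)=\mathbb E\sum_t\mathrm{reg}_t$. By the last display and Lemma 3,

$$\mathrm{reg}_t\le\frac r\gamma-\Delta_t(a^*)+2\sum_ap_t(a)\beta_t(a)+2\omega_n+\langle f_t,x_{t,a^*}\rangle+\|f_t\|_{\Sigma_t}.$$

Lemma 3 and the AM–GM inequality give

$$\langle f_t,x_{t,a^*}\rangle\le\frac r\gamma+\Delta_t(a^*)+\frac\gamma4\|f_t\|^2_{Z_t},
\qquad
\|f_t\|_{\Sigma_t}\le\frac1\gamma+\frac\gamma4\|f_t\|^2_{Z_t}.$$

These inequalities hold pathwise, so it does not matter that $f_t$ depends on the future.

By Cauchy–Schwarz and (15),

$$\sum_{t,a}p_t(a)\|x_{t,a}\|_{V_t^{-1}}\le\sqrt{2\Gamma T}. \tag{17}$$

By (9), $\sum_n\omega_n\le7\Phi/(4\kappa)$. Summing over $t$ and using Theorem 4 and (15), we obtain on $\mathcal E$

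$$\sum_t\mathrm{reg}_t\le\frac{3rT}\gamma+\frac{7\gamma L^2\Phi}\eta+32L\sqrt{2\eta\iota\Gamma T}+2\kappa W+\frac{7B\Phi}{2\kappa}.$$

Now use $\mathbb E\Phi\le3\Lambda$, the parameters (2), and $r/\eta=\eta\iota=\sqrt{r\iota}$. The right side has expectation at most

$$(24+32\sqrt2)\,L(r\iota)^{1/4}\sqrt{\Lambda T}+12.5\sqrt{B\Lambda W}.$$

The event $\mathcal E^c$ contributes at most $2T\Pr(\mathcal E^c)\le2+6\Lambda/G\le2.5\Lambda$. If $\Lambda\le T$, this is at most $2.5\sqrt{\Lambda T}$ and the theorem follows. If $\Lambda>T$, the stated bound exceeds the trivial bound $2T$. ∎

### B.5 Proof of Corollary 1

**Shared model.** If $m>T$, then $m^{1/4}\sqrt{DT}\ge T$ and the upper bound is trivial. Otherwise $\sqrt m\le D$, so $\lambda$, $\Gamma$ and $\Lambda$ are all $\widetilde O(D)$, while $\lambda\ge D$. The first term of Theorem 5 is $\widetilde O(m^{1/4}\sqrt{DT})$. For the second,

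$$B\Lambda W=\widetilde O\big(\min\{BT,\ BD^2+B^2D\}\big). \tag{18}$$

This is $\widetilde O(DT)$ if $B\le D$, and $\widetilde O(B^2\min\{N,D\})$ if $B>D$. Theorem 1(a) gives the matching lower bound.

**Action-specific model.** Since $M\le d^2$, we have $d\le\lambda=\widetilde O(d)$ and $\Lambda=\widetilde O(Md)$. The first term is $\widetilde O(M^{3/4}\sqrt{dT})$. Both $B$ and $d$ are at most $\sqrt{T/M}$, so

$$B\Lambda W=\widetilde O\big(M^2d\,B(d+B)\big)=\widetilde O(MdT).$$

**Running time in the shared model.** Sherman–Morrison updates maintain $V_t^{-1}$ and give the vectors $V_t^{-1}x_{t,a}$ in $O(Md^2)$ operations per step. They also implement each of the $O(m\log T)$ updates in (8) in $O(d^2+Md)$ operations.

For a fixed time $t$, compute the records backward in $s$. Starting from $y_t=0$, use

$$Q_{s,t}=Q_{s+1,t}P_s,\qquad y_s=\eta R_sV_s^{-1}x_s+P_s^\top y_{s+1},\qquad \widehat R=\langle y_s,x_{s,a}\rangle .$$

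Since $I-P_s$ is a sum of $M$ rank-one matrices, each value of $s$ costs $O(Md^2)$. Each step is processed for at most $L$ times $t$.

If $k^+=n$, then $\ell(k)<\ell(n)$, and $\ell(k)$ determines $k$. Hence $|\mathcal C_n|\le2\ell(n)BM$, and one scan of $\mathcal C_n\cup\mathcal K$ costs $O((\ell(n)BM+J)d)$. There is one scan per episode and one per correction. Since $\sum_n\ell(n)\le NL$ and $J\le T$, the scans cost $O(TMd(L+J))$ in total. Each correction costs a further $O(d^2)$.

Theorem 3 gives $\mathbb EJ=O(d\log T)$, which proves the expected bound in Table 1. The cap $J\le T$ gives polynomial time on every run. ∎

### B.6 Proofs of Corollaries 2 and 3

**Corollary 2.** The modified bonus is at least the original one, so only (17) changes. Let

$$\sigma_n=\operatorname{tr}\big(\bar V_{n-1}^{-1}(\bar V_n-\bar V_{n-1})\big)\le B/\lambda.$$

Since $1+\sigma_n\le\det(\bar V_{n-1}^{-1}\bar V_n)$, we have $\sum_n\min\{1,\sigma_n\}\le2\Gamma$. Separating the episodes with $\sigma_n\le1$ from the others gives

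$$\sum_{t,a}p_t(a)\|x_{t,a}\|_{\bar V_{n(t)-1}^{-1}}\le\sum_n\sqrt{B\sigma_n}\le\sqrt{2\Gamma T}+\frac{2\Gamma B}{\sqrt\lambda}.$$

This sum enters the regret with the factor $32L(r\iota)^{1/4}$, which gives the stated additional term. That term is $\widetilde O(m^{1/4}B\sqrt D)$ in the shared model and $\widetilde O(M^{5/4}B\sqrt d)$ in the action-specific model. Both claims follow. ∎

**Corollary 3.** Every operator above is a multiple of the identity plus an operator of finite rank. The proofs therefore hold in a Hilbert space. The algorithm works in the span of at most $MT$ observed features, and orthonormal coordinates for this span can be computed from kernel values.

It remains to verify (1). Let $\Sigma$ be a finite nonnegative combination of operators $\phi\phi^\top$ with total weight at most one. Among these features, choose $\phi_i$ greedily to maximize $\|\phi\|_{X_{i-1}^{-1}}$, where $X_i=I+\sum_{j\le i}\phi_j\phi_j^\top$. Then

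$$T\max_\phi\|\phi\|^2_{X_T^{-1}}\le\sum_{i=1}^T\|\phi_i\|^2_{X_{i-1}^{-1}}\le2\mathcal I_T .$$

By monotonicity and concavity of $\log\det$,

$$\log\det(I+T\Sigma)\le\log\det X_T+T\operatorname{tr}(X_T^{-1}\Sigma)\le3\mathcal I_T .$$

We may therefore take

$$\Gamma=3\mathcal I_T,\qquad r=\big\lceil\min\{M\log_2(1+T),\,5\mathcal I_T\}\big\rceil,\qquad \lambda=\max\{2,\mathcal I_T,\eta\iota\}.$$

Then $\Lambda=\widetilde O(\mathcal I_T)$, and (18) holds with $\mathcal I_T$ in place of $D$. Theorem 5 gives the result. ∎
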